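# Disentangling Without Invertibility: How Many Views Does a Diffusion Model Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for content-style disentanglement usually assume that the mixing function is invertible. We remove this assumption. For a generic smooth mixing function, four views identify the content whenever the data dimension exceeds the content dimension. The style may have any dimension, the noise may be any unknown injective channel, and the learned model may be any model with conditionally i.i.d. views. Four is optimal: under Laplace noise, three views identify no nontrivial model. In general dimensions, $2\lfloor d_Z/d_X\rfloor+4$ views suffice generically. We also characterize all mixing processes that can be identified from finitely many views. Finally, we prove that a diffusion model minimizing an empirical regularized score matching loss recovers the latent structure at a fixed noise level, with no capacity control. The rate is polynomial for randomly perturbed mixing functions and ordinary smooth noise.

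## 1 Introduction

A photograph does not determine the scene that produced it. Projection, occlusion and sensor noise all destroy information, and the nuisance factors can outnumber the pixels. We would still like a generative model to separate what persists across observations, the *content*, from what varies, the *style*.

This is impossible without supervision or other restrictions [2]. A common source of supervision is a group of views that share their content. The standard identifiability theorems for this setting assume that each view is an invertible function of its latent factors [3, 4, 5].

Wang et al. [1] asked whether diffusion models (DMs) can disentangle when the mixing process is stochastic and non-invertible. Their nonlinear results concern an invertible function followed by Gaussian noise, with errors that vanish as the noise does. Their finite-sample result concerns linear mixing. This leaves open whether content can be identified when the mixing function itself loses information and the noise stays large, and whether a DM can then learn it from data.

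We answer both questions. Write $d_Z,d_G,d_X$ for the dimensions of content, style and data.

1. **A characterization.** If $r$ views determine the content distribution when the mixing process is known, then $2r+2$ views determine the whole model when it is unknown. The bound is sharp for every $r$ (Theorem 4.1).
2. **Generic identifiability in all dimensions.** A generic smooth mixing function is identified by $2\lfloor d_Z/d_X\rfloor+4$ views, for every $d_G$ and every unknown injective noise (Theorem 4.3). For $d_X>d_Z$ this is four views, and three do not suffice (Proposition 3.4).
3. **Finite-sample disentanglement.** Identification is Hölder stable, and a DM trained by regularized score matching achieves it at a polynomial rate (Theorems 4.4 and 4.5).
4. **Two views with known noise.** If the noise is known, two views generically suffice once $d_X>d_G+d_Z/2$ (Theorem 4.6). Invertibility would require $d_X\ge d_G+d_Z$.

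Section 2 recalls DMs and Section 3 sets up the problem. Section 4 states the results, and Section 5 compares them with earlier work. All proofs are in the appendices.

## 2 Background: diffusion models

For a random vector $V$ and an independent Brownian motion $B$, let $Y_t=tV+B_t$. Up to scaling and a time change, this is the reversed Ornstein–Uhlenbeck process [16]. The score of $Y_t$ is $\mathbb E[V\mid Y_t=y]-y/t$, so matching the score is equivalent to regressing $V$ on $Y_t$.

Fix a horizon $T$, a number of steps $J$, and $\Delta=T/J$. Given denoisers $D_j$ and a code $\hat z$, a conditional DM runs

$$\hat Y_0=0,\qquad \hat Y_{j+1}=\hat Y_j+\Delta D_j(\hat Y_j,\hat z)+\sqrt\Delta\,N_j,\qquad N_j\sim\mathcal N(0,I),\tag{1}$$

and outputs $\hat Y_J/T$.

We write $P\varphi=\int\varphi\,dP$ and $\|\varphi\|_L=\sup|\varphi|+\mathrm{Lip}(\varphi)$. This norm is submultiplicative. The bounded Lipschitz distance is $d_{BL}(P,Q)=\sup_{\|\varphi\|_L\le1}|P\varphi-Q\varphi|$.

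## 3 Content-style disentanglement

**Definition 3.1 (Model).** A *model* is a prior $\pi$ on a standard Borel space together with a Markov kernel $z\mapsto P_z$ into $\mathbb R^{d_X}$. The content is $Z\sim\pi$. Given $Z$, the views $X^1,X^2,\dots$ are i.i.d. with law $P_Z$. We write $M_m=\int P_z^{\otimes m}d\pi(z)$ for the law of $m$ views, and $\Pi$ for the law of the random measure $P_Z$.

Our main examples have the form

$$X^i\sim K\big(\cdot\mid f(Z,G^i)\big),\qquad Z\in[0,1]^{d_Z},\quad G^i\in[0,1]^{d_G},\quad d_Z,d_G\ge1.\tag{2}$$

The styles $G^i$ are i.i.d. and independent of $Z$. The *mixing function* $f$ takes values in $\mathbb R^{d_X}$ and need not be injective. The *noise* $K$ is a Markov kernel that acts independently on each view.

The noise is *injective* if it maps distinct distributions to distinct distributions. Gaussian noise of any variance is injective, and so are non-additive channels such as Poisson counts with intensities $e^{x_i}$. The noise is *ordinary smooth* if it is additive, has finite variance, and has a characteristic function of modulus at least $c(1+|\omega|)^{-b_0}$ for some $c,b_0>0$. Laplace noise and zero noise are examples.

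**Definition 3.2 (Identification).** A model is *identified by $m$ views* if, for every model $(\hat\pi,\hat P)$ with the same law of $m$ views, there is a measurable $h$ such that

$$h(\hat Z)\sim\pi\quad\text{and}\quad\hat P_{\hat Z}=P_{h(\hat Z)}\ \text{ a.s.},\qquad\text{where }\hat Z\sim\hat\pi.$$

This is block identifiability. The learned code contains the true content, and the learned decoder depends on the code only through that content. In particular $\hat\Pi=\Pi$. The competing model may have any latent dimension, mixing function and noise. This matters for neural networks, where structural conditions are hard to enforce.

**Definition 3.3 (Completeness).** A model is *$r$-complete* if the functions $z\mapsto P_z^{\otimes r}\Psi$, for bounded measurable $\Psi$, are dense in $L^2(\pi)$.

A model with content in $[0,1]^{d_Z}$ is *Hölder $r$-complete* if the following hold.

- The map $z\mapsto P_z$ is Lipschitz for $d_{BL}$, and the $P_z$ have uniformly bounded second moments.
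- There are $C,b>0$ such that, for each $\rho\in(0,1)$, some linear map $v\mapsto\Psi_v$ on Lipschitz functions of $z$ satisfies

$$\|v-P_z^{\otimes r}\Psi_v\|_{L^2(\pi)}\le\rho\|v\|_L,\qquad\|\Psi_v\|_L\le C\rho^{-b}\|v\|_L.\tag{3}$$

Completeness asks only for nearly unbiased estimators of functions of the content. The content may remain uncertain after any finite number of views.

The next result sets the lower limit.

**Proposition 3.4 (Three views are not enough).** Suppose that $P_Z$ is not a.s. constant, and that $P_z\ge cP_{z'}$ for some $c>0$ and all $z,z'$. Then the model is not identified by three views. The inequality holds in (2) for every bounded $f$ under Laplace noise of any positive level.

## 4 Theory: disentanglement without invertibility

### 4.1 Arbitrary mixing processes

**Overview.** We first reduce identification with an unknown mixing process to a linear problem about a known one. Proofs are in Appendix B.

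**Theorem 4.1.**

1. Every $r$-complete model is identified by $2r+2$ views.
2. Fix a kernel with $P_z\ne P_{z'}$ for $z\ne z'$. Let $r^*$ be the least $r\ge1$ for which $\pi\mapsto M_r$ is injective. Let $m^*$ be the least $m\ge1$ such that, for every prior, the model is identified by $m$ views. Either may be infinite. Then
$$r^*\le m^*\le2r^*+2.$$
3. For every $r\ge1$, some kernel has $r^*=r$ and $m^*=2r+2$.

> **Intuition.** Completeness implies that each polynomial of degree $r+1$ in $P_Z$ nearly equals a polynomial of degree $r$. The squared error of this relation is a statistic of $2r+2$ views. A model that fits those views must obey the same relations, and the relations determine all higher moments.

**Corollary 4.2.** Consider (2) with any prior and any injective noise.

1. If $Z$ is a measurable function of $f(Z,G)$, four views identify the model.
2. Let $f$ be semialgebraic, for example a ReLU network, and let $G$ have a positive density. Suppose that $f(z,G)\notin f(z',[0,1]^{d_G})$ a.s. for each $z\ne z'$. Then $2d_Z+4$ views identify the model.

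### 4.2 Generic smooth mixing functions

**Overview.** In Corollary 4.2, finitely many noiseless views determine the content. This can fail badly when $d_G\ge d_X$, since the noiseless views of one content can then fill an open set. Our main theorem covers all dimensions. Its proof is in Appendix C.

**Theorem 4.3.** Let $r=\lfloor d_Z/d_X\rfloor+1$. Fix a style distribution whose density is bounded below on some ball.

1. There is a dense $G_\delta$ set of $f\in C^\infty([0,1]^{d_Z+d_G};\mathbb R^{d_X})$ with the following property. For every prior with a bounded density and every injective noise, model (2) is $r$-complete. It is therefore identified by
$$2\lfloor d_Z/d_X\rfloor+4\ \text{ views.}$$
2. For every integer $\beta\ge1$ there is a random function $u$, with $\|u\|_{C^\beta}\le1$, such that the following holds for every smooth $f_0$ and every $\lambda>0$. Almost surely, $f=f_0+\lambda u$ has the property in part 1, and these models are Hölder $r$-complete whenever the noise is ordinary smooth.

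> **Intuition.** At resolution $\varepsilon$, a function that witnesses incompleteness has about $\varepsilon^{-d_Z}$ degrees of freedom. It must satisfy about $\varepsilon^{-rd_X}$ equations. These equations are nonlinear in $f$ and strongly dependent, because every view uses the same $f$. We extract many independent subsystems that are exactly multi-affine in the perturbation. Together they outnumber the degrees of freedom.

For $d_X>d_Z$, the threshold is exact. Under Laplace noise, a generic model is identified by four views and not by three. The style dimension plays no role.

### 4.3 Finite-sample disentanglement with diffusion models

**Overview.** We show that an approximate fit gives approximate identification, and then that score matching gives an approximate fit. Proofs are in Appendices D and E.

**Theorem 4.4 (Stability).** Let the true model be Hölder $r$-complete. There are $C>0$ and $\gamma\in(0,1]$, depending only on the true model, with the following property. For every model $(\hat\pi,\hat P)$ there are a map $h$ and a coupling of $Z\sim\pi$ with $\hat Z\sim\hat\pi$ such that

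$$\mathbb E\big[\,|Z-h(\hat Z)|+d_{BL}(P_Z,\hat P_{\hat Z})\,\big]\le C\,d_{BL}(M_{2r+2},\hat M_{2r+2})^\gamma.\tag{4}$$

The training data are $n$ independent groups of $m\ge2r+2$ views. Set $\sigma=n^{-1/(2md_X)}$, $T=\sigma^{-4}$ and $J=\lceil\sigma^{-6}\rceil$. The learner chooses a code space, a prior $\hat\pi$, a stochastic encoder $q$ and denoisers $D$. Its decoder $\hat P_{\hat z}$ is the output law of (1).

To encode a group, form $V^i=X^i+\sigma N^i$ with standard Gaussian $N^i$. Draw the content code $\hat Z\sim q(\cdot\mid V^{1:m})$, and set $Y^i_t=tV^i+B^i_t$. The style code $\hat G^i$ is the sequence of residuals

$$\hat G^i_j=\Delta^{-1/2}\big(Y^i_{(j+1)\Delta}-Y^i_{j\Delta}-\Delta D_j(Y^i_{j\Delta},\hat Z)\big).$$

Running (1) with code $\hat Z$ and noise $\hat G^i$ returns $Y^i_T/T$. This is $X^i$ plus Gaussian noise of variance $\sigma^2+\sigma^4$. The training loss is

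$$\mathcal L_n(\hat\pi,q,D)=\underbrace{\frac\Delta2\sum_{i=1}^m\sum_{j=0}^{J-1}\mathbb E\big|D_j(Y^i_{j\Delta},\hat Z)-V^i\big|^2}_{\text{conditional score matching}}+\underbrace{\mathbb E\,\mathrm{KL}\big(q(\cdot\mid V^{1:m})\,\|\,\hat\pi\big)}_{\text{information regularizer}},\tag{5}$$

where the group is drawn uniformly from the training set.

**Theorem 4.5.** Let the true model be Hölder $r$-complete. Let $(\hat\pi,q,D)$ come within $\xi\le1$ of the infimum of (5) over all such triples. Put $R=C(1/n+\xi)^\gamma$, where $C,\gamma>0$ depend only on $m$ and the true model. There is a map $h$ for which the following bounds hold in expectation over the training set.

1. *Identification.* The left side of (4) is at most $R$.
2. *Independence.* On a fresh group, the law of $(\hat Z,\hat G^1,\dots,\hat G^m)$ is within $R$ of $\hat\pi\otimes\mathcal N(0,I)$ in total variation.
3. *Editing.* Encode a fresh group, and generate $\ell\ge0$ new views $\hat X^{1:\ell}$ from $\hat Z$ with fresh styles. The law of $(h(\hat Z),X^{1:m},\hat X^{1:\ell})$ is within $(1+\ell)R$ of the true law of $(Z,X^{1:m+\ell})$ in $d_{BL}$.

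If the true model is only $r$-complete, with $\mathbb E|X^1|^2<\infty$, then $\hat\Pi\to\Pi$ weakly in probability as $n\to\infty$ and $\xi\to0$.

> **Intuition.** The loss forces the DM to fit the law of a group. Theorem 4.4 applies to every fitted model, so the networks may be arbitrarily large. At a fixed noise level, an encoder generally cannot output $Z$ itself. Part 3 says that it produces the correct joint law of content and data, which is the weak form of sampling from the true posterior.

The learner uses no knowledge of $f$, $d_Z$, $d_G$ or the noise. Gaussian noise is covered by the final consistency statement, but not by the polynomial rate.

### 4.4 Fewer views when the noise is known

**Overview.** The competitor in Proposition 3.4 is allowed to use a different noise. If the noise is fixed, two views can suffice without invertibility. The proof is in Appendix F.

**Theorem 4.6.** Let $m\ge2$ and $m(d_X-d_G)>d_Z$. Fix any prior, any atomless style distribution and any Lipschitz $f_0$. For Lebesgue-almost every polynomial map $p$ of degree at most $m(md_X+1)^m$, the noiseless model with $f=f_0+p$ is identified by $m$ views. With any injective noise $K$, it is identified among all models whose views are also obtained by applying $K$.

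## 5 Related works

**Disentangled representation learning.** Multi-view block identifiability is proved for invertible mixing in [3, 4, 5]. Noisy nonlinear ICA allows known [13] or unknown [14] additive noise, but keeps the mixing injective. Recent work on content and style constrains the Jacobian of the generator [15]. We impose no injectivity or Jacobian condition on the true or the learned generator.

**Mixtures and repeated measurements.** Two works are closest to Theorem 4.1. Hu and Schennach [6] identify a continuous latent variable from three measurements. They assume bounded densities, and they require injectivity of conditional operators in both the true and the competing model. Proposition 3.4 shows that a three-view theorem must restrict the competitor. Vandermeulen and Scott [7] treat finite mixtures without such a restriction, and show that four views determine linearly independent components. Theorem 4.1 carries their conclusion to arbitrary priors. Its proof uses the flat extension idea from moment problems [8], and its sharpness example is classical.

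**Genericity.** Completeness is known to be generic when one perturbs a density or a linear operator directly [9, 10]. Those results do not cover perturbations of a generator, whose view distributions depend nonlinearly on $f$ and may be singular. For finitely many latent classes, grouping views multiplies generic ranks [11, 22]. Theorem 4.3 is a quantitative counterpart for a continuum of contents. The dimension count in Appendix F follows [12].

**Diffusion model theory.** Accurate scores give accurate samples [21]. Loss (5) is the diffusion variational bound [17] with a code shared across a group [18], and is a variant of the information-regularized objective of [1]. Noise residuals are used as editable codes in [23], and smoothed empirical measures are studied in [20].

## 6 Conclusion

Invertibility is not needed for multi-view disentanglement. When $d_X>d_Z$, four views generically identify the content under unknown noise, this number is optimal, and regularized score matching learns the identified model.

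Several questions remain. Our rate exponent is small and depends on the dimensions. We do not prove that gradient descent minimizes (5). We do not know whether the term $2\lfloor d_Z/d_X\rfloor$ is optimal. Finally, our views share one mixing process, so the multimodal case is not covered.

---

In the appendices, $k=d_Z$, $s=d_G$ and $d=d_X$. The positive constants $c,C$ may change from line to line.

## A Proof of Proposition 3.4

Let $Z,Z'$ be independent with law $\pi$, and let $S$ be an independent scalar. Put

$$\hat P=\tfrac12(P_Z+P_{Z'})+\tfrac S2(P_Z-P_{Z'}).$$

If $S$ is a fair sign, then $\hat P$ has law $\Pi$. Now put $a=1+c$. Let $S$ equal each of $\pm a$ with probability $1/(2a^2)$, and $0$ otherwise. The hypothesis ensures that $\hat P$ is still a probability measure.

The first three moments of $S$ are unchanged, so $\hat M_3=M_3$. However,

$$\mathbb E(\hat P\varphi)^4-\mathbb E(P_Z\varphi)^4=\tfrac{a^2-1}{16}\,\mathbb E(P_Z\varphi-P_{Z'}\varphi)^4,$$

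which is positive for some bounded $\varphi$. Hence $\hat\Pi\ne\Pi$.

Finally, translates of a Laplace density by bounded vectors have uniformly bounded ratios. So do their mixtures. ∎

## B Proofs of Theorem 4.1 and Corollary 4.2

### B.1 Main proof

**Part 1.** Let $\mathcal V_j$ be the space of functionals $P\mapsto P^{\otimes j}\Psi$ with $\Psi$ bounded. Then $\mathcal V_i\mathcal V_j\subset\mathcal V_{i+j}$ and $\mathcal V_j\subset\mathcal V_{j+1}$. By completeness, $\mathcal V_r$ is dense in $L^2(\Pi)$.

Suppose $\hat M_{2r+2}=M_{2r+2}$. Each element of $\mathcal V_{r+1}$ then has the same norm in $L^2(\Pi)$ and $L^2(\hat\Pi)$. So the identity on $\mathcal V_{r+1}$ extends to a linear isometry $\mathcal U:L^2(\Pi)\to L^2(\hat\Pi)$.

Fix a bounded $\varphi$ and put $a(P)=P\varphi$. For $v\in\mathcal V_r$ we have $\mathcal U(av)=a\,\mathcal Uv$. Since $a$ is bounded, this identity extends to all $v\in L^2(\Pi)$. By induction, $\mathcal U(a^j)=a^j$ for every $j$. Therefore

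$$\mathbb E_{\hat\Pi}a^j=\langle\mathcal Ua^j,\mathcal U1\rangle=\mathbb E_\Pi a^j.$$

The bounded variable $P\varphi$ thus has the same law under $\Pi$ and $\hat\Pi$. By linearity in $\varphi$ and the Cramér–Wold theorem, so does every vector $(P\varphi_1,\dots,P\varphi_j)$. These vectors generate the Borel σ-field on probability measures, so $\hat\Pi=\Pi$.

Completeness also shows that every element of $L^2(\pi)$ agrees a.s. with a function of $P_Z$. Since the content space is standard Borel, $Z=\zeta(P_Z)$ a.s. for some measurable $\zeta$. Take $h(\hat z)=\zeta(\hat P_{\hat z})$.

**Part 2.** Suppose every prior is identified by $m$ views. Two priors with the same $M_m$ then have the same $\Pi$. They are equal because $z\mapsto P_z$ is a Borel injection. So $r^*\le m^*$.

Conversely, suppose $\pi\mapsto M_r$ is injective. Let $\nu$ be a finite signed measure with $\int P_z^{\otimes r}d\nu=0$. It has total mass zero, and normalizing its positive and negative parts shows that $\nu=0$. Apply this to $\nu=w\pi$, where $w\in L^2(\pi)$ is orthogonal to all functions $P_z^{\otimes r}\Psi$. It follows that every prior is $r$-complete, and part 1 applies.

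**Part 3.** Let $P_z$ be Bernoulli$(z)$, where $z$ ranges over the $r+1$ nodes of Gauss quadrature on $[0,1]$. The law $M_j$ encodes the first $j$ moments of the prior. The Vandermonde determinant gives $r^*=r$. The prior given by the quadrature weights has the same first $2r+1$ moments as the uniform law on $[0,1]$. So $m^*>2r+1$. ∎

### B.2 Proof of Corollary 4.2

**Lemma B.1.** Injective noise preserves $r$-completeness.

*Proof.* As in part 2 above, $K$ is injective on finite signed measures. If $(K\otimes\mathrm{Id})\nu=0$, then $K$ annihilates $\nu(\cdot\times E)$ for every measurable $E$, so $\nu=0$. Iterating shows that $K^{\otimes r}$ is injective.

Let $P^0_z$ denote the noiseless laws. If $w$ is orthogonal to all functions $P_z^{\otimes r}\Psi$, then $K^{\otimes r}$ annihilates $\int(P_z^0)^{\otimes r}w\,d\pi$. This measure is therefore zero, and noiseless completeness gives $w=0$. ∎

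If $Z$ is a function of $r$ noiseless views, then the noiseless model is $r$-complete. This proves part 1 of the corollary.

For part 2, fix $z$ and take $r=k+1$. Consider the semialgebraic set of all $(z',g^1,\dots,g^r)$ such that $z'\ne z$ and $f(z,g^j)\in f(z',[0,1]^s)$ for every $j$. Its fiber over each $z'$ is a product of $r$ null semialgebraic sets. Its dimension is therefore at most $k+r(s-1)<rs$, and its projection to $(g^1,\dots,g^r)$ is null. So $r$ noiseless views determine $Z$ almost surely. ∎

## C Proof of Theorem 4.3

### C.1 Main proof

The choice of $r$ gives $rd\ge k+1$. Fix $\beta\ge1$ and $\lambda>0$, and put

$$A=k+4+r(\beta+s+1),\qquad\kappa=\frac1{8r(k+4)}.$$

**The perturbation.** Choose disjoint closed cubes $B_1,\dots,B_r$ inside an open ball on which the style density is bounded below. Choose smooth functions $\zeta_j$ equal to $1$ on $B_j$ and to $0$ on the other cubes. Let $\chi\ge0$ and $\psi\ge0$ be nonzero smooth functions supported in $(-1,1)^k$ and $(-1,1)^s$, with

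$$\sum_{a\in\mathbb Z^k}\chi(z-a)^r=1.$$

To obtain $\chi$, divide a bump whose translates cover $\mathbb R^k$ by the $r$-th root of the corresponding sum. For $1/\varepsilon\in\mathbb N$, write $\chi_a(z)=\chi(z/\varepsilon-a)$ and $\psi_b(g)=\psi(g/\varepsilon-b)$. Define

$$u_0(z,g)=\sum_{j=1}^r\zeta_j(g)\,W_j\binom zg,\qquad u_\varepsilon(z,g)=\varepsilon^{\beta+1}\sum_{a,b}\theta_{ab}\,\chi_a(z)\psi_b(g)\,e_1.$$

The entries of the $d\times(k+s)$ matrices $W_j$ and the scalars $\theta_{ab}$ are independent and uniform on $[-1,1]$.

**The tests.** Let $\omega$ be smooth, equal to $1$ on the unit ball of $\mathbb R^d$, and supported in the ball of radius $2$. For a constant $\Lambda$, a grid point $y\in\varepsilon\mathbb Z^d$ and a tuple $\mathbf y=(y^1,\dots,y^r)$ of grid points, put

$$\varphi_y(x)=(x_1-y_1)\,\omega\Big(\frac{x-y}{\Lambda\varepsilon}\Big),\qquad p_y(z)=\mathbb E\,\varphi_y(f(z,G)),\qquad(\mathcal Tw)_{\mathbf y}=\int_{[0,1]^k}w\prod_{j=1}^rp_{y^j}\,dz.$$

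For bounded $f$, only $O(\varepsilon^{-rd})$ coordinates of $\mathcal T$ are nonzero. In this appendix, $L^2$ refers to Lebesgue measure on $[0,1]^k$.

**Lemma C.1.** Fix constants $C_0,C_1,\dots$. There is $\Lambda$ such that the following holds for all sufficiently small $\varepsilon$. Let $f^\flat$ be smooth, with $|f^\flat|\le C_0$ and $|\nabla^jf^\flat|\le C_j\varepsilon^{1-j}$ for $j\ge1$. Let $f=f^\flat+\lambda u_0+\lambda u_\varepsilon$. With probability at least $1-2\varepsilon^{1/4}$, all Lipschitz $v$ and all $w\in L^2$ satisfy

$$|\langle v,w\rangle|\le\|v\|_L\big(\varepsilon^\kappa\|w\|_2+\varepsilon^{-A}\|\mathcal Tw\|_\infty\big).\tag{6}$$

We prove the lemma in Appendix C.2.

**From (6) to approximation.** Suppose (6) holds with $\rho=2\varepsilon^\kappa$ in place of $\varepsilon^\kappa$, and put $B=\varepsilon^{-A}$. Define

$$w=(\rho^2+B^2\mathcal T^*\mathcal T)^{-1}v,\qquad\alpha=B^2\mathcal Tw.$$

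The number $Q=\rho^2\|w\|_2^2+B^2\|\mathcal Tw\|_2^2$ equals $\langle v,w\rangle$, which is at most $\|v\|_L\sqrt{2Q}$. Hence $Q\le2\|v\|_L^2$. Since $v-\mathcal T^*\alpha=\rho^2w$,

$$\Big\|v-\sum_{\mathbf y}\alpha_{\mathbf y}\prod_jp_{y^j}\Big\|_2\le3\varepsilon^\kappa\|v\|_L,\qquad\|\alpha\|_2\le2\varepsilon^{-A}\|v\|_L.\tag{7}$$

The coefficient vector $\alpha$ is linear in $v$.

**Part 1.** Let $\mathcal W_f$ be the span of the functions $\prod_{j\le r}\mathbb E\varphi_j(f(z,G))$ with $\varphi_j\in C_c^\infty$. Put

$$\mathcal O_i=\Big\{f\in C^\infty:\sup_{\|v\|_L\le1}\operatorname{dist}_{L^2}(v,\mathcal W_f)<1/i\Big\}.$$

The unit Lipschitz ball is compact in $L^2$, so membership is witnessed by finitely many test functions. Their expectations are continuous in $f$, so $\mathcal O_i$ is open.

To see that it is dense, apply Lemma C.1 and (7) with $f^\flat=f_0$, any $\beta$, small $\lambda$, and then small $\varepsilon$. This gives a smooth member of $\mathcal O_i$ arbitrarily close to $f_0$ in $C^\beta$.

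By Baire's theorem, $\bigcap_i\mathcal O_i$ is a dense $G_\delta$. For $f$ in this set, $\mathcal W_f$ is dense in $L^2(\pi)$ whenever $\pi$ has a bounded density. Lemma B.1 and Theorem 4.1 finish the proof.

**Part 2.** Let $\varepsilon_1=1/2$ and $\varepsilon_{i+1}=\varepsilon_i^A$. Put $u=u_0+\sum_iu_{\varepsilon_i}$, with independent summands. Its $C^\beta$ norm has a deterministic bound. We may normalize by absorbing this bound into $\lambda$.

At scale $\varepsilon=\varepsilon_i$, condition on the coarser scales and apply Lemma C.1 to $f^\flat=f_0+\lambda\sum_{i'<i}u_{\varepsilon_{i'}}$. Its derivative bounds hold uniformly in $i$. The finer scales change $f$ by $O(\varepsilon^{2A})$ in the supremum norm. As $\|\varphi_y\|_L\le C$, they change each coordinate of $\mathcal Tw$ by $O(\varepsilon^{2A})\|w\|_2$.

By Borel–Cantelli, almost surely (6) holds for the full function $f$ at all large $i$, with $2\varepsilon^\kappa$ in place of $\varepsilon^\kappa$. So does (7). The property in part 1 follows as before.

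Now let $N$ be ordinary smooth noise. Divide the Fourier transform of $\varphi_y$ by the characteristic function of $N$. This gives $\tilde\varphi_y$ with

$$\mathbb E\,\tilde\varphi_y(x+N)=\varphi_y(x),\qquad\|\tilde\varphi_y\|_L\le C\int|\hat\varphi_y(\eta)|(1+|\eta|)^{b_0+1}d\eta\le C\varepsilon^{-b_0}.$$

Put $\Psi_v=\sum_{\mathbf y}\alpha_{\mathbf y}\bigotimes_j\tilde\varphi_{y^j}$. By (7), its approximation error in $L^2(\pi)$ is at most $C\varepsilon^\kappa\|v\|_L$, and $\|\Psi_v\|_L\le C\varepsilon^{-A-rd-rb_0}\|v\|_L$.

Given $\rho$, use the first valid scale with $C\varepsilon_i^\kappa\le\rho$. Then $\varepsilon_i\ge c\rho^{A/\kappa}$, which proves (3). The other conditions of Definition 3.3 hold because $f$ is bounded and Lipschitz. ∎

### C.2 Proof of Lemma C.1

Let $\mathcal A=\{a\in\mathbb Z^k:\varepsilon a\in[0,1]^k\}$. Put $x(a,b)=(f^\flat+\lambda u_0)(\varepsilon a,\varepsilon b)$, and let $y(a,b)$ be a nearest grid point. These do not depend on $\theta$. Choose $\Lambda$ so that, for every $\theta$, the function $f$ maps the support of $\chi_a\psi_b$ into the ball of radius $\Lambda\varepsilon$ about $y(a,b)$. Put

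$$U=\lceil\varepsilon^{-(k+3)\kappa}\rceil,\qquad H=\lceil\varepsilon^{-(k+4)\kappa}\rceil.$$

**Step 1: selecting bumps.** We use auxiliary randomness that is independent of $\theta$.

- For each $a\in\mathcal A$ and $j\le r$, draw $H$ independent *candidates* $b$ uniformly from $\{b\in\mathbb Z^s:\varepsilon b\in B_j\}$.
- Independently, leave each point of $\varepsilon\mathbb Z^d$ blank with probability $1/2$. Otherwise give it a uniform color $(u,j)\in[U]\times[r]$.

A colored point is *isolated* if all other grid points within distance $3\Lambda\varepsilon$ are blank. Two candidates *collide* if their images $x(\cdot,\cdot)$ are within distance $(6\Lambda+\sqrt d)\varepsilon$. Call $a$ *good* if both of the following hold.

1. For every color $(u,j)$, some candidate $b$ of $(a,j)$ has $y(a,b)$ isolated and of that color.
2. There is no $a'\ne a$ such that, for every $j$, a candidate of $(a,j)$ collides with a candidate of $(a',j)$.

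For $\varepsilon b,\varepsilon b'\in B_j$, the difference $x(a,b)-x(a',b')$ is a fixed vector plus $\lambda\varepsilon W_j(a-a',b-b')$. The rows of $W_j$ are independent, so the collision probability is at most $C(1+|a-a'|+|b-b'|)^{-d}$. Averaging over one coordinate of $b'$ bounds it by

$$C(1+|a-a'|)^{1-d}\,\varepsilon\log(1/\varepsilon).\tag{8}$$

Collisions for different $j$ are independent. Condition 2 therefore fails with probability at most

$$CH^{2r}\big(\varepsilon\log\tfrac1\varepsilon\big)^r\sum_{a'\in\mathcal A}(1+|a-a'|)^{-r(d-1)}\le CH^{2r}\varepsilon^{\min(r,\,rd-k)}\log^{r+1}\tfrac1\varepsilon.$$

Here $rd-k\ge1$ and $H^{2r}\le C\varepsilon^{-1/4}$.

By (8) with $a'=a$, no two candidates of the same pair $(a,j)$ collide, except with probability $CH^2\varepsilon\log(1/\varepsilon)$. When none collide, the events that their grid points are isolated and of color $(u,j)$ depend on disjoint sets of grid points. Each has probability at least $c/U$. Condition 1 then fails with probability at most $rUe^{-cH/U}$.

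So each $a$ is good with probability at least $1-\varepsilon^{1/2}$. By Markov's inequality, with probability at least $1-\varepsilon^{1/4}$, all but a fraction $\varepsilon^{1/4}$ of $\mathcal A$ is good. Fix such an outcome. Only $\theta$ remains random.

For each good $a$ and each $(u,j)$, select a candidate $b_{auj}$ as in condition 1, and put $y_{auj}=y(a,b_{auj})$. By condition 2,

$$\text{for each }u,\text{ the tuples }\mathbf y_{au}=(y_{au1},\dots,y_{aur})\text{ are distinct as }a\text{ varies.}\tag{9}$$

**Step 2: one function $w$.** Let $\mathcal B$ be the set of $w$ with $\|w\|_2=1$ and $\sup_{\|v\|_L\le1}\langle v,w\rangle>\varepsilon^\kappa$. Since $|\langle v,w\rangle|\le\|v\|_L\|w\|_2$, it suffices to prove $\|\mathcal Tw\|_\infty\ge\varepsilon^A$ on $\mathcal B$.

Fix $w\in\mathcal B$ and put $w_a=\int w\chi_a^r$. The partition of unity and Cauchy–Schwarz give

$$\sum_a|w_a|\ge\varepsilon^\kappa-C\varepsilon,\qquad\sum_aw_a^2\le C\varepsilon^k.$$

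Indices with $|w_a|<\varepsilon^{k+1}$ contribute at most $C\varepsilon$ to the first sum. By Cauchy–Schwarz, at least $c\varepsilon^{2\kappa-k}$ indices satisfy $|w_a|\ge\varepsilon^{k+1}$. Since $2\kappa<1/4$, most of them are good. Keep the largest class modulo $2\mathbb Z^k$ among the good ones. This gives a set $S$ of size $n_w\ge c\varepsilon^{2\kappa-k}$ on which the $\chi_a$ have disjoint supports.

Write $t_{auj}=\theta_{a,b_{auj}}$ for $a\in S$, and condition on all other coefficients. Let $y$ be isolated and of color $(u,j)$. We claim that

$$p_y(z)=p_y^0(z)+\sum_{a\in S:\ y_{auj}=y}t_{auj}\,\mu_{auj}\,\chi_a(z),\tag{10}$$

where $p_y^0$ does not depend on $t$, and

$$\mu_{auj}=\lambda\varepsilon^{\beta+1}\,\mathbb E\psi_{b_{auj}}(G)\ge c\varepsilon^{\beta+s+1}.$$

Indeed, distinct isolated points are more than $3\Lambda\varepsilon$ apart. On the support of a selected bump whose grid point is $y$, we have $\varphi_y(f)=f_1-y_1$ for every $\theta$. On the support of any other selected bump, $\varphi_y(f)=0$ for every $\theta$. Elsewhere $f$ does not depend on $t$. This proves (10).

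Fix $u$, and consider the vector $E_u=((\mathcal Tw)_{\mathbf y_{au}})_{a\in S}$. By (10), it depends only on the variables with index $u$. It is affine in $(t_{aur})_{a\in S}$, with matrix

$$\Gamma_{a'a}=\mathbf 1\{y_{a'ur}=y_{aur}\}\,\mu_{aur}\int w\,\chi_a\prod_{j<r}p_{y_{a'uj}}\,dz.$$

The supports of the $\chi_a$ are disjoint. Hence column $a$ depends only on $t_{au1},\dots,t_{au,r-1}$, and it is affine in each of them. Their full product can occur in row $a'$ only if $\mathbf y_{a'u}=\mathbf y_{au}$. By (9), this means $a'=a$. Its coefficient there is $w_a\prod_{j\le r}\mu_{auj}$.

It follows that $\det\Gamma$ is affine in each of its $(r-1)n_w$ variables. The coefficient of the product of all of them has modulus

$$\prod_{a\in S}\Big(|w_a|\prod_{j\le r}\mu_{auj}\Big)\ge(c\varepsilon^{A-3})^{n_w}.$$

For $t$ uniform on $[-1,1]$, we have $\mathbb E|\alpha t+\alpha'|^{-1/2}\le2|\alpha|^{-1/2}$. Integrating out one variable at a time gives

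$$\mathbb E|\det\Gamma|^{-1/2}\le2^{(r-1)n_w}(c\varepsilon^{A-3})^{-n_w/2}.$$

Condition on the variables with $j<r$. A volume bound shows that $\|E_u\|_\infty\le2\varepsilon^A$ has conditional probability at most $\min\{1,(2\varepsilon^A)^{n_w}/|\det\Gamma|\}$. Using $\min(1,x)\le\sqrt x$ and averaging,

$$\Pr\big(\|E_u\|_\infty\le2\varepsilon^A\big)\le(C\varepsilon^3)^{n_w/2}\le\varepsilon^{n_w}.$$

Given the unselected coefficients, the $U$ vectors $E_u$ are independent. Therefore

$$\Pr\big(\|\mathcal Tw\|_\infty\le2\varepsilon^A\big)\le\varepsilon^{n_wU}\le\exp\big(-c\,\varepsilon^{-k(1+\kappa)-\kappa}\log\tfrac1\varepsilon\big).\tag{11}$$

**Step 3: all functions $w$.** By the chain rule, the derivatives of order $i$ of $\prod_jp_{y^j}$ are $O(\varepsilon^{-i})$, uniformly in $\mathbf y$ and $\theta$.

Partition $[0,1]^k$ into $O(\varepsilon^{-k(1+\kappa)})$ cubes of side at most $\varepsilon^{1+\kappa}$. On each cube, take the Taylor polynomial of degree $\lceil(A+1)/\kappa\rceil$ about its center $z_0$. The error is $O(\varepsilon^{A+1})$, and the coefficients in the variable $(z-z_0)/\varepsilon^{1+\kappa}$ are bounded.

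Thus, up to an error $O(\varepsilon^{A+1})$, every coordinate of $\mathcal Tw$ is a linear combination, with bounded coefficients, of the same $O(\varepsilon^{-k(1+\kappa)})$ local moments of $w$. These moments lie in $[-1,1]$ and do not depend on $\theta$. Round them to accuracy $\varepsilon^{A+2k+1}$, and choose one element of $\mathcal B$ from each nonempty class. This gives a net of size

$$\exp\big(C\varepsilon^{-k(1+\kappa)}\log\tfrac1\varepsilon\big).$$

Every $w\in\mathcal B$ has a net point $w'$ with $\|\mathcal T(w-w')\|_\infty\le\varepsilon^A$ for all $\theta$. The exponent in (11) exceeds that of the net size by a factor of order $\varepsilon^{-\kappa}$. So the union bound fails with probability at most $\varepsilon^{1/4}$ for small $\varepsilon$. Outside this event, $\|\mathcal Tw\|_\infty\ge\varepsilon^A$ on all of $\mathcal B$. ∎

## D Proof of Theorem 4.4

Put $\varepsilon=d_{BL}(M_{2r+2},\hat M_{2r+2})$. Theorem 4.1 covers $\varepsilon=0$, and by enlarging $C$ we may assume that $\varepsilon$ is small. Apply (3) with $\rho=\varepsilon^{1/(2b+2)}$, so that $\sqrt\varepsilon\,\rho^{-b}=\rho$. Define $(\mathcal Uv)(P)=P^{\otimes r}\Psi_v$.

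**Step 1: approximate multiplicativity.** Let $\Theta$ be a function of $r+1$ views. Testing against $\Theta\otimes\Theta$ gives

$$\|P^{\otimes(r+1)}\Theta\|_{L^2(\hat\Pi)}\le\|P^{\otimes(r+1)}\Theta\|_{L^2(\Pi)}+\sqrt\varepsilon\,\|\Theta\|_L.\tag{12}$$

Let $H$ be a bounded functional of $P$ such that $H^\circ(z)=H(P_z)$ is Lipschitz. Define

$$\operatorname{def}(H)=\sup_{\|v\|_L\le1}\|\mathcal U(H^\circ v)-H\,\mathcal Uv\|_{L^2(\hat\Pi)}.$$

This is a seminorm that vanishes on constants. It satisfies

$$\operatorname{def}(P\mapsto P\varphi)\le C\rho\|\varphi\|_L,\tag{13}$$

$$\operatorname{def}(H_1H_2)\le\operatorname{def}(H_1)\|H_2^\circ\|_L+\|H_1\|_\infty\operatorname{def}(H_2),\tag{14}$$

$$|\mathbb E_{\hat\Pi}H-\mathbb E_\Pi H|\le\operatorname{def}(H)+C\rho\big(\|H\|_\infty+\|H^\circ\|_L\big).\tag{15}$$

For (13), the residual is a polynomial of degree $r+1$ in $P$. By (3), its $L^2(\Pi)$ norm is at most $C\rho\|\varphi\|_L$, and its kernel has norm at most $C\rho^{-b}\|\varphi\|_L$. Now apply (12).

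For (14), add and subtract $H_1\,\mathcal U(H_2^\circ v)$.

For (15), pass through the sequence

$$\mathbb E_{\hat\Pi}H,\quad\mathbb E_{\hat\Pi}[H\,\mathcal U1],\quad\mathbb E_{\hat\Pi}\,\mathcal UH^\circ,\quad\mathbb E_\Pi\,\mathcal UH^\circ,\quad\mathbb E_\Pi H.$$

The four differences are bounded using (12), the definition of $\operatorname{def}$, the definition of $\varepsilon$, and (3), respectively.

Let $\tau$ be small. Call a family of functionals *tame* if $\|H\|_\infty$, $\|H^\circ\|_L$ and $\operatorname{def}(H)/\rho$ are bounded by a fixed power of $1/\tau$. A sum of polynomially many tame functionals is tame. By (14), so is a product of polynomially many tame functionals with values in $[-1,1]$. We nest these operations only a bounded number of times.

**Step 2: a partition of unity on distributions.** Let $\varphi_1,\dots,\varphi_I$ be the tensor-product hat functions of the grid $\tau\mathbb Z^d$ with centers in the ball of radius $2/\tau$. Put $\varphi_0=1-\sum_{j\ge1}\varphi_j$. The moment bound gives $P_z\varphi_0\le C\tau$. Hence, for every $P$,

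$$d_{BL}(P,P_z)\le C\tau+2\sum_{j=0}^I|P\varphi_j-P_z\varphi_j|.$$

Put $q_z(P)=\frac12\sum_j(P\varphi_j-P_z\varphi_j)^2\in[0,1]$ and $N=\lceil(I+1)\tau^{-3}\rceil$. The map $z\mapsto P_z$ is Lipschitz on a cube. So we can choose $z_1,\dots,z_L$, with $L\le\tau^{-C}$, such that every $z$ has $q_{z_i}(P_z)\le\tau/N$ for some $i$. Define

$$k_i=(1-q_{z_i})^N,\qquad H_i=k_i\prod_{i'<i}(1-k_{i'}),\qquad H_\infty=\prod_{i\le L}(1-k_i).$$

These functionals are nonnegative and tame, and $\sum_{i\le L}H_i+H_\infty=1$. They have two further properties.

- For every $z$, some $k_i(P_z)$ is at least $1-\tau$. So $H_\infty(P_z)\le\tau$.
- For every $P$ and $i$, either $d_{BL}(P,P_{z_i})\le C\tau$ or $H_i(P)\le e^{-1/\tau}$. The first case holds when $q_{z_i}(P)\le\tau^2/(I+1)$, and the second holds otherwise.

**Step 3: the coupling.** Let $F$ be 1-Lipschitz for $d_{BL}$, normalized so that $|F|\le2$. The functional $H=\sum_iF(P_{z_i})H_i$ is tame. For every $P$,

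$$|F-H|\le C\tau+4Le^{-1/\tau}+2H_\infty.$$

Applying (15) to $H$ and to $H_\infty$ gives

$$|\mathbb E_{\hat\Pi}F-\mathbb E_\Pi F|\le C\tau+\tau^{-C}\rho.$$

Choose $\tau$ to be a small power of $\rho$. Kantorovich–Rubinstein duality then gives a coupling of $\Pi$ and $\hat\Pi$ with mean distance at most $C\varepsilon^{\gamma_0}$, for some $\gamma_0>0$. By disintegration, it lifts to a coupling of $Z$ and $\hat Z$.

Finally, apply (3) at a new accuracy $\rho'$ to the coordinate functions of $z$, and collect the results in a vector $\Psi$. Put $h(\hat z)=\hat P_{\hat z}^{\otimes r}\Psi$. The map $P\mapsto P^{\otimes r}\Psi$ is $C\rho'^{-b}$-Lipschitz for $d_{BL}$. Therefore

$$\mathbb E|Z-h(\hat Z)|\le C\rho'+C\rho'^{-b}\varepsilon^{\gamma_0}.$$

Take $\rho'=\varepsilon^{\gamma_0/(b+1)}$. ∎

## E Proof of Theorem 4.5

Write $V=V^{1:m}$, and let $Y$ be the collection of discretized paths. Put $V'=Y_T/T$, which is $V$ plus Gaussian noise of variance $\sigma^4$. Let $p_n$ and $p$ be the densities of $V'$ for a training group and for a fresh group. We write $I_n$ for mutual information under the empirical law, and $\mathsf h$ for differential entropy.

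**Step 1: the loss controls the fit.** Let $Q_n$ be the law of $(\hat Z,Y)$ on a training group. Let $\hat Q$ be its law under the generative model, which draws $\hat Z\sim\hat\pi$ and runs (1) independently $m$ times. The chain rule and the formula for Gaussian relative entropy give

$$\mathcal L_n=\mathbb E\,\mathrm{KL}\big(Q_n(\cdot\mid V)\,\|\,\hat Q\big)=\mathrm{KL}(Q_n\|\hat Q)+I_n(V;\hat Z,Y).$$

By data processing,

$$\mathrm{KL}(p_n\|\hat M_m)\le\mathrm{KL}(Q_n\|\hat Q)\le\mathcal L_n-I_n(V;V').\tag{16}$$

**Step 2: a comparison model.** Take the true prior, the true posterior of $Z$ given $V$, and the denoisers $\mathbb E[V^i\mid Y^i_t,Z]$. This triple does not depend on the training set. Its expected empirical loss is therefore its population loss $\mathcal L^*$.

Put $e(t)=\mathbb E|V-\mathbb E[V\mid Y_t,Z]|^2$. The I-MMSE identity [19] states that $I(V;V'\mid Z)=\frac12\int_0^Te(t)\,dt$. The function $e$ is nonincreasing, so its left Riemann sum exceeds its integral by at most $\Delta e(0)\le C\sigma^2$. Thus

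$$\mathcal L^*\le I(Z;V)+I(V;V'\mid Z)+C\sigma^2.$$

Now use $I(V;V')=I(Z;V')+I(V;V'\mid Z)$ and $\mathsf h(V)\le\mathsf h(V')$. We obtain

$$\mathcal L^*-I(V;V')\le\mathsf h(V'\mid Z)-\mathsf h(V\mid Z)+C\sigma^2\le C\sigma^2.\tag{17}$$

The last step is de Bruijn's identity. Given $Z$, the Fisher information of $V$ and of its further Gaussian smoothings is at most $md/\sigma^2$, and the added variance is $\sigma^4$.

**Step 3: sampling error.** Since $\mathbb Ep_n=p$,

$$I(V;V')-\mathbb EI_n(V;V')=\mathsf h(p)-\mathbb E\mathsf h(p_n)=\mathbb E\,\mathrm{KL}(p_n\|p).$$

The smoothing kernel is bounded by $\sigma^{-md}=\sqrt n$. Hence $\mathbb Ep_n^2\le p^2+p/\sqrt n$. Put $a=1/(md+1)$. Jensen's inequality under the weight $p_n/p$, followed by $\log(1+x)\le x^a/a$, gives

$$\mathbb E\,\mathrm{KL}(p_n\|p)\le\int p\log\Big(1+\frac1{\sqrt n\,p}\Big)\le\frac{n^{-a/2}}a\int p^{1-a}\le Cn^{-a/2}.\tag{18}$$

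The last integral is bounded by Hölder's inequality:

$$\int p^{1-a}\le\Big(\int(1+|x|^2)p\Big)^{1-a}\Big(\int(1+|x|^2)^{-md}\Big)^a.$$

The bound (18) also holds for the empirical and population laws of $V$, by the same proof.

**Step 4: conclusion.** The learned triple has loss at most that of the comparison triple plus $\xi$. Combining (16)–(18),

$$\mathbb E\,\mathrm{KL}(Q_n\|\hat Q)\le\delta_n:=\xi+C\sigma^2+Cn^{-a/2}.$$

Pinsker's inequality, (18) and $d_{BL}(p,M_m)\le C\sigma$ now give

$$\mathbb E\,d_{BL}(\hat M_m,M_m)\le C\sqrt{\delta_n}.\tag{19}$$

Theorem 4.4 and Jensen's inequality prove part 1.

Let $Q$ be the law of $(\hat Z,Y)$ on a fresh group. The encoder applies the same kernel to $V$ under $Q$ and $Q_n$. So (18) for $V$ gives

$$\mathbb E\,d_{TV}(Q,\hat Q)\le C\sqrt{\delta_n}.\tag{20}$$

Under $\hat Q$, the style codes are standard Gaussian and independent of $\hat Z$. This proves part 2.

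For part 3, first replace $X^{1:m}$ by $V'$, at cost $C\sigma$. Next replace $Q$ by $\hat Q$, using (20). All $m+\ell$ views are now i.i.d. from $\hat P_{\hat Z}$. Under the coupling of part 1, the remaining distance is at most

$$\mathbb E\big[\,|Z-h(\hat Z)|+(m+\ell)\,d_{BL}(P_Z,\hat P_{\hat Z})\,\big].$$

For the final statement, note that (19) used only a finite second moment. Consider any sequence of models whose $m$-view laws converge weakly to $M_m$. Their one-view laws are tight, so their mixing laws $\hat\Pi$ are tight. Every limit point has $m$-view law $M_m$, and equals $\Pi$ by Theorem 4.1. Together with (19), this gives convergence in probability. ∎

## F Proof of Theorem 4.6

Since $K^{\otimes m}$ is injective, it suffices to treat the noiseless case. Extend $f_0$ to a Lipschitz map on $\mathbb R^{k+s}$. Call $L_z=f(z,[0,1]^s)$ the *leaf* of $z$.

**Step 1: a dimension count.** Consider $E$ linear equations in the coefficients of $p$. Suppose they have rank $E$ and depend in a locally Lipschitz way on a parameter in an open subset of $\mathbb R^e$, where $e<E$. Then almost every $p$ solves them for no value of the parameter.

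Indeed, we can locally solve for $E$ coefficients as Lipschitz functions of the parameter and the other coefficients. The solutions therefore lie in countably many Lipschitz images of lower-dimensional sets.

In the two applications below, the rank condition follows from polynomial interpolation at distinct points.

*(a) Almost surely, $m$ true views are distinct and lie together in exactly one leaf.* Fix $z$ and distinct $g^1,\dots,g^m$. For almost every $p$, their images are distinct. The system $f(z,g^j)=f(z',g'^j)$, with $z'\ne z$, has $md$ equations and $k+ms<md$ parameters. So it has no solution for almost every $p$. Fubini's theorem gives (a) for almost every $p$.

*(b) Put $t=md+1$. There are no $m$ disjoint sets of $t$ points whose $t^m$ transversal tuples lie in leaves with pairwise distinct contents.* Such a configuration satisfies $t^mmd$ equations at $mt^m$ distinct latent points. It has $t^m(k+ms)+mtd$ parameters. The equations outnumber the parameters by at least $t^m-mtd>0$. So (b) holds for almost every $p$.

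**Step 2: each competing component lies in one leaf.** Fix $p$ satisfying (a) and (b), and suppose $\hat M_m=M_m$. By (a), for $\hat\Pi$-almost every $P$, a tuple $\mathbf x\sim P^{\otimes m}$ almost surely has distinct entries and lies in a unique leaf $L_{z(\mathbf x)}$. In particular, $P$ is atomless.

Suppose that the event $P(L_{z(\mathbf x)})=0$ has probability $\delta>0$. Draw $m$ sets of $t$ independent points from $P$. Applying Jensen's inequality once for each set, all transversal tuples lie in this event with probability at least $\delta^{t^m}$. On that event their contents are almost surely distinct, because an independent point avoids a $P$-null leaf. This contradicts (b). Hence $P(L_{z(\mathbf x)})>0$ almost surely.

Uniqueness of the leaf also forces $P(L_z\cap L_{z'})=0$ for $z\ne z'$. The leaves of positive mass are therefore countably many, and

$$\sum_zP(L_z)\le1=\sum_zP(L_z)^m.$$

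Since $m\ge2$, one leaf has mass $1$. Call its content $\zeta(P)$.

**Step 3: the component is the true one.** Under the competing model, $z(X^{1:m})=\zeta(P)$ almost surely. Under the true model, $z(X^{1:m})=Z$. So $(\zeta(P),X^{1:m})$ has the same law as $(Z,X^{1:m})$. For every bounded $\varphi$,

$$\mathbb E_{\hat\Pi}\big(P\varphi-P_{\zeta(P)}\varphi\big)^2=\mathbb E\big[(\varphi(X^1)-P_Z\varphi)(\varphi(X^2)-P_Z\varphi)\big]=0.$$

A countable determining family of $\varphi$ gives $P=P_{\zeta(P)}$ almost surely. Take $h(\hat z)=\zeta(\hat P_{\hat z})$. ∎
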